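# Ramping Up at the Optimal Speed: A Prior-Free Phased Release Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A phased release exposes a growing number of users to a new feature, subject to a budget $b$ on the unobserved harm that they suffer. Li, Mao and Bojinov gave a rule that keeps this budget with probability $1-\delta$, on average over the prior of a conjugate Gaussian model. We strengthen their guarantee and determine the best possible ramp-up speed. Our algorithm keeps the budget at all stages simultaneously, in finite samples and without a prior. It allows non-Gaussian outcomes, unknown variances, dependent potential outcomes and a drifting baseline. For large budgets and small $\delta$, it matches a lower bound for all adaptive experiments, stage by stage and with the sharp constant. For a large population, effect $\tau$ and common variance $\sigma^2$, the optimal number of stages is an escape time of the map $x\mapsto x^2+c$, where $c=b\tau/(2\sigma^2\log(1/\delta))$. In particular, a full ramp-up is possible if $c>1/4$ and impossible if $c<1/4$. For fixed $\delta$, the optimal number of stages needed to treat nearly $b^2$ users with a neutral feature is $(1-\delta+o(1))\log_2\log b$.

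## 1 Introduction

Technology companies usually introduce a feature through a series of randomized experiments with growing treatment groups [11, 17, 18]. Small groups limit the damage done by a faulty feature, but they also delay a good one. The experimenter therefore needs to know how fast the groups can safely grow.

Li, Mao and Bojinov [11] made safety precise by bounding the probability that the cumulative treatment effect on the treated exhausts a budget. Their main result decomposes this probability into stage-wise conditions [11, Theorem 3.1], and an explicit algorithm meets these conditions [11, Theorem 3.2]. The guarantee for that algorithm requires a correct Gaussian prior and independent Gaussian potential outcomes with known variances. Their extension to other outcomes [11, Theorem 3.3] takes the required tail bound as a hypothesis. They do not bound the speed of any schedule.

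This paper gives a stronger safety guarantee together with matching bounds on speed. We construct an algorithm that controls the risk of ruin under every model in a nonparametric class (Theorem 3.1). We then show that, to first order, it follows a deterministic schedule that no safe experiment can overtake (Theorem 3.2). For equal variances this gives a sharp threshold for completing the ramp-up, and the optimal number of stages to within one (Corollary 3.5). Finally, we find the exact leading constant in the number of stages when the tolerance is fixed (Theorem 3.3). The stage-wise conditions of [11] cannot give these results: without a prior, they force polynomially many stages where doubly logarithmically many suffice (Proposition 3.1).

### 1.1 Literature review

The SQR framework [17] gives quantitative guidance for ramping. The closest works to ours are [11] and the earlier risk-based rule of Zhao, Liu and Deb [18]. Both choose the largest group for which a posterior quantile of the cost stays within the budget, and our rule has the same greedy form. The variance in Lemma 3.3 is the flat-prior, large-population limit of the one in [11]. Our contributions are validity without the Bayesian model, the converse for arbitrary experiments, and the resulting stage counts. Design-based confidence sequences [5] monitor harm already incurred, but do not select the next group size.

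Conservative bandits [16] and survival bandits [13] study regret under a cumulative safety constraint. Recent work treats baseline safety with delayed feedback [8] and policy selection under a per-episode risk limit [12]. These papers do not determine the number of stages under a budget on an unobserved cost. Schedules of the form $a\mapsto C\sqrt a$, with doubly logarithmic length, are known from batched bandits [3, 4].

We use several established techniques: Bernstein's inequality for martingales [1], union bounds over geometric grids [7], and change of measure [10]. For a single experiment, it is known that the effect on the treated can be predicted without knowing the correlation between potential outcomes [14, 15]. Lemma 3.3 is a version of this fact that includes units not yet treated.

**Notation.** The budget is $B<0$ and the tolerance is $\delta\in(0,1)$. We write $b=-B$, $L=\log(1/\delta)$ and $z=\sqrt{2L}$. The minimum of an empty set is $\infty$.

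## 2 Uniformly risk-of-ruin-constrained experiment

We use the setting of [11]. At stage $t\ge1$, a deterministic number $N_t\ge N$ of units arrives, where $N=2h$ is even. Unit $i$ has potential outcomes $Y_{i,t}(0)$ and $Y_{i,t}(1)$. An *experiment* selects a treatment group $\mathcal T_t$ of size $m_t\le N_t/2$, using the observed history $\mathcal F_{t-1}$ and possibly independent randomization. The remaining units are controls, and only the outcome under the assigned arm is observed. Put

$$M_t=\sum_{k\le t}m_k,\qquad R_t=\sum_{k\le t}\sum_{i\in\mathcal T_k}\big(Y_{i,k}(1)-Y_{i,k}(0)\big).$$

Ruin is the event $R_t\le B$. A stage with $m_t=N_t/2$ is a *max-power stage*.

**Definition 2.1 (RRC experiments).** Let $\mathcal P$ be a class of outcome models. An experiment is *uniformly $(\delta,B)$-RRC* (risk-of-ruin-constrained) over $\mathcal P$ if, under every model in $\mathcal P$,

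$$\mathbb P(R_t>B\text{ for all }t\ge1)\ge1-\delta.$$

It is *$(\delta,B)$-RRC at stopping times* over $\mathcal P$ if $\mathbb P(R_T>B)\ge1-\delta$ for every model in $\mathcal P$ and every bounded $(\mathcal F_t)$-stopping time $T$.

The second property is weaker, and it is what [11, Theorem 3.1] provides for a single model. Our algorithms have the first property, while our lower bounds assume only the second. Applying the second property to $\min(T,t)$ and letting $t\to\infty$ gives, for every stopping time $T$,

$$\mathbb P(T<\infty,\ R_T\le B)\le\delta.\tag{1}$$

## 3 Model and the algorithm

### 3.1 Decompose the risk of ruin over sample sizes

The decomposition in [11, Theorem 3.1] requires, almost surely,

$$\mathbb P(R_t\le B\mid R_{t-1}>B,\mathcal F_{t-1})\le\Delta_t\ \text{ for all }t,\qquad \prod_t(1-\Delta_t)\ge1-\delta.\tag{2}$$

One might try to remove the prior by imposing (2) under each candidate model. The resulting schedule is slow, because it must keep guarding against models that the data have refuted. The proof is in Appendix A.

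**Proposition 3.1.** *Let $\mathbb P_\tau$ be the model with independent outcomes $Y_{i,t}(w)\sim N(w\tau,\sigma^2)$. Let $\delta\le1/6$ and $H>0$. Suppose each $m_t$ is $\mathcal F_{t-1}$-measurable and (2) holds under $\mathbb P_{-H}$. Then, for every integer $n\le b^2/\sigma^2$, with $\mathbb P_0$-probability at least $1-\sigma^2n/b^2$ the experiment takes at least $Hn/(3b)$ stages to treat $n$ units.*

We instead keep $M_t$ on a sparse grid and give a share of the tolerance to each possible step $a\to n$ between grid points. We bound the probability of ruin at such a step without conditioning on the history. Past estimation error and future noise then enter a single deviation inequality.

### 3.2 Nonparametric outcome model

**Definition 3.2 (Outcome classes).** Fix $H,K>0$ and $\rho\ge0$. The class $\mathcal P(H,K,\rho)$ consists of the models

$$Y_{i,t}(w)=\alpha_t+w\tau_t+\varepsilon_{i,t}(w),\qquad w=0,1,$$

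with the following properties.

1. The baselines $\alpha_t$ are arbitrary. The effects satisfy $\tau_1\ge-H$, and $\tau_t\ge\tau_k-\rho$ for all $k<t$. Both may depend on the past.
2. Given the earlier stages, $(\alpha_t,\tau_t)$ and the stage-$t$ assignment, the pairs $(\varepsilon_{i,t}(0),\varepsilon_{i,t}(1))$ are i.i.d. from one fixed law. Its marginals have mean zero, variances $\sigma_0^2,\sigma_1^2$, and

$$\mathbb E|\varepsilon(w)|^r\le\tfrac12\,r!\,\sigma_w^2K^{r-2}\qquad(r=3,4,\dots).\tag{3}$$

The stationary subclass $\mathcal S(H,K)$ has nonrandom $\alpha_t\equiv\alpha$ and $\tau_t\equiv\tau\ge-H$.

The experimenter knows only $H$, $K$ and $\rho$. Gaussian noise satisfies (3) with $K=\max_w\sigma_w$. Every i.i.d. model with outcomes in $[0,1]$ belongs to $\mathcal S(1,1/3)$.

Number the treated units in order of arrival, and let $X_i$ and $Z_i$ be the values of $\varepsilon(1)$ and $\varepsilon(0)$ for the $i$th of them. When the first $a$ treated outcomes are used to predict the average cost of the first $n\ge a$ treated units, these units contribute the error

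$$D(a,n)=\frac1a\sum_{i\le a}X_i-\frac1n\sum_{i\le n}(X_i-Z_i).$$

**Lemma 3.3 (The correlation cancels).** *For i.i.d. pairs $(X_i,Z_i)$ with any dependence within a pair, $D(a,n)$ has variance*

$$s(a,n)^2:=\sigma_1^2\Big(\frac1a-\frac1n\Big)+\frac{\sigma_0^2}{n}.\tag{4}$$

*Proof.* The coefficients of $(X_i,Z_i)$ are $(\frac1a-\frac1n,\frac1n)$ for $i\le a$, and $(-\frac1n,\frac1n)$ for $a<i\le n$. Their products sum to $(n-a)/n^2-(n-a)/n^2=0$. Their squares sum to $\frac1a-\frac1n$ and $\frac1n$, respectively. ∎

### 3.3 An algorithm for the sample size in a uniformly RRC experiment

Put $\ell_j=\log(4j^3/\delta)$. We estimate the effect from within-stage differences between treatment and control means:

$$\hat\tau_t=\frac1{M_t}\sum_{k\le t:\,m_k>0}m_k\big(\bar Y^{\mathcal T}_k-\bar Y^{\mathcal C}_k\big).$$

**Algorithm 1 (Prior-free ramp sizes).** *Input:* $B,\delta,H,K,\rho$.

1. Let $m_1$ be the largest integer $m\in[2,h]$ with $Hm+6K\sqrt{2m\ell_1}+4K\ell_1\le b$. If there is none, treat no one.
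2. Run stage 1. From the sample standard deviations $\hat\sigma_w$ of its two groups, set

$$\bar\sigma_w=\hat\sigma_w+K\sqrt{\frac{40\ell_1}{\lfloor m_1/2\rfloor}},\qquad \bar s(a,n)^2=\bar\sigma_1^2\Big(\frac1a-\frac1n\Big)+\bar\sigma_0^2\Big(\frac1n+\frac1{\max(a,h)}\Big).$$

3. Let $\Gamma$ consist of $m_1$, $h$, and the integers $\lceil(1+1/L)^i\rceil\le h$ for $i=0,1,\dots$. The grid $g_1<g_2<\cdots$ consists of the elements of $\Gamma+\{0,h,2h,\dots\}$ that are at least $m_1$.
4. At stage $t\ge2$, put $a=M_{t-1}$. Find the largest grid point $n=g_j\in(a,a+N_t/2]$ with

$$b+n\hat\tau_{t-1}-\rho(n-a)\ \ge\ n\Big(\bar s(a,n)\sqrt{2\ell_j}+\frac{4K\ell_j}{a}\Big).\tag{5}$$

Treat $m_t=n-a$ units. If there is no such point, set $m_t=0$.

Like the algorithm of [11], this one uses only group means and variances. Its guarantee is proved in Appendix B.

**Theorem 3.1.** *For all $B<0$, $\delta\in(0,1)$, $H,K>0$ and $\rho\ge0$, Algorithm 1 is uniformly $(\delta,B)$-RRC over $\mathcal P(H,K,\rho)$.*

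The guarantee of [11, Theorem 3.2] follows for every prior on the means of their Gaussian model. Choose $H$ so that $\{\tau<-H\}$ has prior probability at most $\delta/2$, and run Algorithm 1 with tolerance $\delta/2$.

### 3.4 Optimality of the ramp schedule

**Definition 3.4 (Large-budget regime).** Fix $H,K,\underline\sigma>0$. Consider a sequence of problems with $N_t\equiv N$ and

$$\delta\to0,\qquad \frac{L}{\log\log N}\to\infty,\qquad\frac bL\to\infty,\qquad\frac Nb\to\infty.$$

The true model belongs to $\mathcal S(H,K/9)$ and has $\tau\ge0$ and $\sigma_0,\sigma_1\ge\underline\sigma$. It may otherwise vary arbitrarily along the sequence.

The factor $1/9$ keeps small perturbations of the true model inside $\mathcal S(H,K)$. The constant $K$ does not appear in the bounds below.

For $\theta>0$, define a deterministic schedule $n_t=n_t(\theta)$ by $n_0=0$ and $n_1=b/(\theta^2H)$. For $t\ge1$, let $n_{t+1}$ be the largest real $n\in[n_t,n_t+h]$ with

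$$\frac bn+\tau\ \ge\ \theta z\,s(n_t,n),\tag{6}$$

and let $n_{t+1}=n_t$ if there is none.

**Theorem 3.2.** *In the regime of Definition 3.4, each of the following holds with probability tending to one.*

*(i) Fix $\theta>1$ and a sequence $\nu=o(N)$. Algorithm 1 with $\rho=0$ has $M_t\ge(1-o(1))\,n_t(\theta)$ simultaneously for all $t$ with $n_{t-1}(\theta)\le\nu$.*

*(ii) Fix $\theta\in(0,1)$. Any given experiment that is $(\delta,B)$-RRC at stopping times over $\mathcal S(H,K)$ has $M_t\le n_t(\theta)$ simultaneously for all $t$ with $n_{t-1}(\theta)\le h$.*

The two parts are proved in Appendices C and D. Since $\theta$ can be arbitrarily close to one, the constant in (6) is sharp. Part (ii) holds for each true model separately, so the competing experiment may be tuned to that model.

If the true model is Gaussian, the proof of (ii) uses only Gaussian alternatives with the same variances, the same control mean and independent potential outcomes. Knowing all of these things would therefore give no first-order gain over Algorithm 1.

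For equal variances, (6) can be solved explicitly. Put

$$c=\frac{b\tau}{2\sigma^2L},\qquad W=\sqrt{\frac{bH}{2\sigma^2L}},\qquad f_c(x)=x^2+c,\qquad \mathrm{Esc}(c)=\min\{k:f_c^k(0)\ge W\},$$

where $f_c^k$ is the $k$th iterate. For $c>1/4$, let $G(c)=\lim_k2^{-k}\log f_c^k(0)$ be the usual escape rate of the quadratic map [2]. Let $T_{\max}$ be the first max-power stage. The next result is proved in Appendix E.

**Corollary 3.5 (Optimal number of stages).** *In the regime of Definition 3.4, suppose $\sigma_0=\sigma_1=\sigma$ and $NL/b^2\to\infty$. Fix $\eta\in(0,1/2)$. With probability tending to one,*

$$\begin{aligned}T_{\max}&\le1+\mathrm{Esc}((1-\eta)c)&&\text{for Algorithm 1 with }\rho=0,\\ T_{\max}&\ge1+\mathrm{Esc}((1+\eta)c)&&\text{for any experiment as in Theorem 3.2(ii).}\end{aligned}$$

*Consequently, with probability tending to one:*

*(i) If $\limsup c<1/4$, any such experiment never reaches max power. If $\liminf c>1/4$, Algorithm 1 reaches it.*

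*(ii) If $c\to c_0\in(1/4,\infty)$, put $x_0=\log_2\log W-\log_2G(c_0)$. Algorithm 1 takes at most $1+\lceil x_0+\eta\rceil$ stages, and any such experiment takes at least $1+\lceil x_0-\eta\rceil$.*

The two counts in (ii) differ by at most one, and they coincide unless $x_0$ is within $\eta$ of an integer.

The condition $c>1/4$ can be written as $e^{-2b\tau/\sigma^2}<\delta$. The left side is the classical ruin probability of a Brownian motion with drift $\tau$ and variance $\sigma^2$. Here $\sigma^2$ is the variance of the unobserved outcome alone, whatever the variance of $Y(1)-Y(0)$.

### 3.5 Optimal speed at a fixed tolerance

When $\delta$ is fixed, the answer changes. Harmful effects of different magnitudes are detected at different sample sizes, so the same tolerance can be spent again at each scale. The proof is in Appendix F.

**Theorem 3.3.** *Fix $\delta\in(0,1)$ and a true model in $\mathcal S(H,K/9)$ with $\tau=0$ and $\sigma_1>0$. Let $b\to\infty$, $n_*=\lfloor b^2/(\log b)^4\rfloor$ and $N\ge2n_*$. Put $T_*=\min\{t:M_t\ge n_*\}$.*

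*(i) There is an experiment, uniformly $(\delta,B)$-RRC over $\mathcal S(H,K)$ for all large $b$, for which $T_*\le(1-\delta+o(1))\log_2\log b$ with probability tending to one.*

*(ii) If an experiment is $(\delta,B)$-RRC at stopping times over $\mathcal S(H,K)$ and $\mathbb P(T_*\le t_b)\to1$, then $t_b\ge(1-\delta-o(1))\log_2\log b$.*

For the same target, the experiments of Proposition 3.1 need at least a constant multiple of $b/(\log b)^4$ stages.

## 4 Numerical illustration

**Stage counts.** The table gives $1+\mathrm{Esc}(c)$, computed by iterating $f_c$.

| $c$ | $\le0.25$ | $0.3$ | $0.35$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| $W=10$ | $\infty$ | 15 | 11 | 7 | 5 | 4 |
| $W=100$ | $\infty$ | 16 | 12 | 8 | 6 | 5 |

Passing from the first row to the second multiplies the worst-case harm $H$ by $100$, and costs one stage. The count is much more sensitive to $c$. As $c\downarrow1/4$, the number of iterations needed to exceed $2$ is asymptotic to $\pi/\sqrt{c-1/4}$, as observed by Boll and proved by Klebanoff [9].

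**Scope.** These are first-order counts, and we report no simulations. Theorem 3.1 holds in finite samples, whereas Theorems 3.2 and 3.3 are asymptotic and concern stationary models. The lower-order terms in (5) have not been optimized and can be conservative at moderate budgets.

## A Stage-wise conditions without a prior

*Proof of Proposition 3.1.* Fix $t$. Let $a=M_{t-1}$, and let $S$ be the sum of the treated outcomes observed before stage $t$. Under $\mathbb P_{-H}$ and given $\mathcal F_{t-1}$, the variables

$$R_{t-1}\sim N(S,\sigma^2a),\qquad R_t-R_{t-1}\sim N(-Hm_t,2\sigma^2m_t)$$

are independent.

Consider the event $\mathcal A=\{|S|<b,\ a<n,\ m_t>3b/H\}\in\mathcal F_{t-1}$. On $\mathcal A$, with conditional probability at least $0.34\cdot\frac12>\frac16$,

$$R_{t-1}\in[S,S+\sigma\sqrt a]\subset(-b,2b)\quad\text{and}\quad R_t-R_{t-1}<-3b.$$

These imply $R_t\le B<R_{t-1}$. Since $\Delta_t\le\delta\le1/6$, condition (2) forces $\mathbb P_{-H}(\mathcal A)=0$. The two Gaussian models are equivalent on $\mathcal F_{t-1}$, so $\mathbb P_0(\mathcal A)=0$.

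Under $\mathbb P_0$, Kolmogorov's inequality shows that the first $n$ partial sums of the treated outcomes lie in $(-b,b)$ with probability at least $1-\sigma^2n/b^2$. On that event, $m_t\le3b/H$ whenever $M_{t-1}<n$. ∎

## B Validity of the decision rule

We recall a standard form of Bernstein's inequality (see [1]) and include its proof.

**Lemma B.1.** *Let $\xi_1,\xi_2,\dots$ be martingale differences, and let $\mathbb E_i$ denote expectation given the past before $\xi_i$. Fix $v,\gamma,\ell>0$. With probability at least $1-e^{-\ell}$, every $k$ such that*

$$\sum_{i\le k}\mathbb E_i|\xi_i|^r\le\tfrac12\,r!\,v\gamma^{r-2}\quad\text{for all integers }r\ge2$$

*satisfies $\sum_{i\le k}\xi_i<\sqrt{2v\ell}+\gamma\ell$.*

*Proof.* Let $1/\lambda=\gamma+\sqrt{v/(2\ell)}$ and $\psi_i=\sum_{r\ge2}\lambda^r\mathbb E_i|\xi_i|^r/r!$. Then $\mathbb E_ie^{\lambda\xi_i}\le e^{\psi_i}$, so $\exp\sum_{i\le k}(\lambda\xi_i-\psi_i)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. For $k$ as in the statement, this gives

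$$\sum_{i\le k}\xi_i<\frac\ell\lambda+\frac{\lambda v}{2(1-\gamma\lambda)}=\sqrt{2v\ell}+\gamma\ell.\qquad∎$$

We apply the lemma by revealing, at each stage, first $(\alpha_t,\tau_t)$ and the assignment, and then the noise pairs one at a time.

We need two consequences of (3). First, $\sigma_w\le3K$, because $\sigma_w^3\le\mathbb E|\varepsilon(w)|^3$. Second, for $r\ge3$ and real $p,q$,

$$\mathbb E|p\varepsilon(1)+q\varepsilon(0)|^r\le\tfrac12\,r!\,(p^2\sigma_1^2+q^2\sigma_0^2)\big(4K\max(|p|,|q|)\big)^{r-2}.\tag{7}$$

This follows from $|x+y|^r\le2^{r-1}(|x|^r+|y|^r)$ and $2^{r-1}\le4^{r-2}$.

*Proof of Theorem 3.1.* If no one is treated, there is nothing to prove. Otherwise we bound three kinds of failure.

**First stage.** Apply Lemma B.1 to $Z_i-X_i$, $i\le m_1$, with $v=36K^2m_1$, $\gamma=4K$ and $\ell=\ell_1$. Since $\tau_1\ge-H$, the choice of $m_1$ gives $\mathbb P(R_1\le B)\le\delta/4$.

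**Variances.** Fix $w$ with $\sigma_w>0$, and let $p=\lfloor m_1/2\rfloor$. For independent copies $\varepsilon,\varepsilon'$ of $\varepsilon(w)$, put $V=(\varepsilon-\varepsilon')^2/2$. Then

$$\mathbb EV=\sigma_w^2,\qquad\mathbb EV^2=\tfrac12(\mathbb E\varepsilon^4+3\sigma_w^4)\le20\sigma_w^2K^2.$$

Since $V\ge0$, we have $\mathbb Ee^{\lambda(\sigma_w^2-V)}\le e^{\lambda^2\mathbb EV^2/2}$ for $\lambda\ge0$. As in [6], the sample variance is an average, over permutations of the group, of means of $p$ independent copies of $V$. Jensen's inequality therefore gives

$$\mathbb Ee^{\lambda(\sigma_w^2-\hat\sigma_w^2)}\le e^{10\lambda^2\sigma_w^2K^2/p}.$$

Put $x=K\sqrt{40\ell_1/p}$. By Chernoff's bound, $\sigma_w(\sigma_w-x)\le\hat\sigma_w^2$ except with probability $\delta/4$, and this inequality implies $\sigma_w\le\hat\sigma_w+x$. Thus $\sigma_w\le\bar\sigma_w$ for both arms, except with probability $\delta/2$.

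**Later steps.** Fix grid points $a<n=g_j$. Give the first $n$ treated units their coefficients in $D(a,n)$. At every stage $k$ with $M_k\le a$, give the noise $\varepsilon(0)$ of each control unit the coefficient $-m_k/(a(N_k-m_k))$. All other coefficients are zero. Each coefficient is known before the corresponding noise is revealed, and is at most $1/a$ in absolute value.

Suppose $M_{t-1}=a$ and $M_t=n$. Let $\tilde D$ be the weighted sum of the noise through stage $t$. The squared control coefficients sum to

$$\sum_{k<t}\frac{m_k^2}{a^2(N_k-m_k)}\le\frac1a\min\Big(1,\frac ah\Big)=\frac1{\max(a,h)}.$$

By the computation in Lemma 3.3 and by (7), the moment condition of Lemma B.1 holds at the end of stage $t$ with the deterministic values

$$v=s(a,n)^2+\frac{\sigma_0^2}{\max(a,h)},\qquad\gamma=\frac{4K}a.$$

So, except with probability $e^{-\ell_j}$, if this step is ever taken then

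$$\tilde D<\sqrt{2v\ell_j}+4K\ell_j/a.\tag{8}$$

If $v=0$, then $\tilde D=0$ and (8) is immediate. Over all pairs $(a,n)$, the failure probabilities sum to $\sum_{j\ge2}(j-1)\delta/(4j^3)<\delta/4$.

**Conclusion.** With probability at least $1-\delta$, none of these failures occurs. Consider a step $a\to n$ at stage $t\ge2$, and put $\bar\tau=a^{-1}\sum_{k<t}m_k\tau_k$. Since $\tau_t\ge\bar\tau-\rho$ and the baselines cancel in $\hat\tau_{t-1}$,

$$R_t\ \ge\ n\bar\tau-\rho(n-a)+\sum_{i\le n}(X_i-Z_i)\ =\ n\hat\tau_{t-1}-\rho(n-a)-n\tilde D.$$

Now (5), (8) and $v\le\bar s(a,n)^2$ give $R_t>-b$. A stage with $m_t=0$ leaves $R_t$ unchanged. ∎

## C Speed of the algorithm

In Appendices C–E, asymptotic terms are deterministic and uniform over the sample sizes considered, and inequalities are asserted far enough along the sequence of problems. By (4), for real $0<a\le n$,

$$\underline\sigma^2/a\le s(a,n)^2\le9K^2/a.\tag{9}$$

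Put $L'=\sqrt{L\log(L\log N)}$. Since $\log(L\log N)=o(L)$,

$$L'=o(L),\qquad(L\log N)^2e^{-L'}\to0.\tag{10}$$

*Proof of Theorem 3.2(i).* We have $m_1=(1+o(1))b/H$. Let $\kappa=1+1/L+1/m_1$. Every interval $[x,\kappa x]$ with $x\ge m_1$ contains a grid point. There are $O(L\log N)$ grid points up to $3h$, so $\ell_j=(1+o(1))L$ for all of them.

**A sufficient condition for (5).** The fourth moments of the noise are bounded and $m_1/L\to\infty$. Chebyshev's inequality therefore gives $\bar\sigma_w\le(1+o(1))\sigma_w$ with probability tending to one.

For each grid point $a\le3h$, apply Lemma B.1 to $\tau-\hat\tau_t$ at the stage where $M_t=a$. Its coefficients are $-1/a$ on $X_1,\dots,X_a$ and the negatives of the control coefficients in Appendix B. We may take $v=18K^2/a$, $\gamma=4K/a$ and $\ell=L'$. By (10), with probability tending to one, $\hat\tau_t\ge\tau-o(z/\sqrt{M_t})$ whenever $M_t\le3h$.

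Work on these events. Also $4K\ell_j/a=o(z/\sqrt a)$. Hence there is $\zeta\to0$ such that a step between grid points $a<n\le3h$ satisfies (5) whenever

$$\frac bn+\tau\ \ge\ z\Big(s(a,n)+\frac{\sigma_0}{\sqrt h}+\frac\zeta{\sqrt a}\Big).\tag{11}$$

**Induction.** We show that $M_t\ge n_t/\kappa$. This holds for $t=1$ because $\theta>1$. For $t\ge2$, write $x=n_{t-1}\le\nu$, $y=n_t$ and $a=M_{t-1}\ge x/\kappa$. We may assume $a<y/\kappa$. Then $y>x$, so $b/y+\tau\ge\theta zs(x,y)$.

Let $n$ be the smallest grid point that is at least $y/\kappa$. Then $a<n\le y\le2h$. Moreover $n\le a+h$, because $a+h$ is a grid point and $a+h\ge(x+h)/\kappa\ge y/\kappa$. By (9),

$$s(a,n)^2\le\sigma_1^2\Big(\frac\kappa x-\frac1y\Big)+\frac{\kappa\sigma_0^2}y=(1+o(1))\,s(x,y)^2.$$

Both $\sigma_0/\sqrt h$ and $\zeta/\sqrt a$ are $o(1/\sqrt x)$. The right side of (11) is thus at most $(1+o(1))zs(x,y)$, while its left side is at least $\theta zs(x,y)$. So (5) holds at $n$, and $M_t\ge n\ge y/\kappa$. ∎

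## D Lower bound for arbitrary experiments

The *tilt by $u$* of a centered variable $X$ is the law with density $e^{uX-\Lambda(u)}$ relative to the law of $X$, where $\Lambda(u)=\log\mathbb Ee^{uX}$. It has mean $\Lambda'(u)$ and variance $\Lambda''(u)$.

**Lemma D.1.** *Let $X$ be centered, have variance $\sigma^2\ge\underline\sigma^2$, and satisfy (3) with $K_0=K/9$. Uniformly over such $X$, as $u\to0$,*

$$\Lambda''(u)=(1+o(1))\sigma^2,\qquad\Lambda'(u)=(1+o(1))u\sigma^2,\qquad\Lambda(u)=(1+o(1))u^2\sigma^2/2.$$

*For all sufficiently small $|u|$, the centered tilted law satisfies (3) with $K$.*

*Proof.* Expanding the exponential gives, for $r\ge2$ and $|u|K_0<1$,

$$\mathbb E|X|^re^{|uX|}\le\tfrac12\,r!\,\sigma^2K_0^{r-2}(1-|u|K_0)^{-r-1}.$$

The cases $r=2,3$ imply $\mathbb EX^je^{uX}=\mathbb EX^j+O(|u|)$ for $j=0,1,2$. Hence $\Lambda''(u)=\sigma^2+O(|u|)$, and integration gives the other two expansions.

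The $r$th absolute central moment is at most $2^r$ times the $r$th absolute moment, and $\Lambda(u)\ge0$. For the tilted law it is therefore at most

$$\tfrac12\,r!\,\Lambda''(u)K_0^{r-2}\cdot\Big[2^r\frac{\sigma^2}{\Lambda''(u)}(1-|u|K_0)^{-r-1}\Big].$$

For small $|u|$, the bracket is at most $9$ when $r=3$, and it grows by a factor of at most $3$ when $r$ increases by one. So it is at most $9^{r-2}$. ∎

In a stationary model, we may read the noise of the treated units from one i.i.d. list $(X_i,Z_i)_{i\ge1}$ and the control outcomes from an independent list. This preserves the joint law of the observations and of $(R_t)$. Put $\Sigma_k=\sum_{i\le k}(X_i-Z_i)$, so that $R_t=M_t\tau+\Sigma_{M_t}$.

The $Z_i$ are never observed, so the law of $(M_t)$ does not depend on how $X_i$ and $Z_i$ are coupled. Condition (3) concerns only the marginals. In lower bounds we may therefore take $X_i$ and $Z_i$ independent.

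*Proof of Theorem 3.2(ii).* Fix $\theta<\theta_1<\theta_2<1$.

**First stage.** The law of $M_1$ is the same under all models. Shift the treated outcomes so that the effect is $-H$. By Chebyshev's inequality, any group size $m>b/(\theta^2H)$ then causes ruin with probability at least $1/2$. Hence $\mathbb P(M_1>n_1)\le2\delta\to0$.

**Forbidden steps.** Let $\mathcal G$ be the set of integers $\lceil(1+1/L)^i\rceil$ in $[b/H,2N]$, and in this proof let $\kappa=1+1/L+H/b$. For $a\le n$ in $\mathcal G$, define the stopping time and event

$$T=\min\{t:M_{t-1}\le a,\ n/\kappa\le M_t\le n\},\qquad\mathcal A(a,n)=\{T<\infty\}.$$

The event $\mathcal A(a,n)$, and the value $M_T$ on it, are determined by $X_1,\dots,X_a$, the control list and the experiment's randomization. Write $s=s(a,n)$ and $D=D(a,n)$. Call the pair $(a,n)$ *forbidden* if $b/n+\tau<\theta_1zs$. We claim that every forbidden pair satisfies

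$$\mathbb P(\mathcal A(a,n))\le e^{-(1-\theta_2^2-o(1))L}+6e^{-L'}.\tag{12}$$

**Two changes of measure.** Put $\lambda=\theta_2z/s$. By (9), $\lambda/a\le z/(\underline\sigma\sqrt a)\to0$. Let $\mathbb P'$ be the stationary model in which every $X_i$ is tilted by $-\lambda(1/a-1/n)$. Its effect is $\tau+o(1)\ge-H$, so it belongs to $\mathcal S(H,K)$ by Lemma D.1. Define an auxiliary measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P'}=\frac{e^{\lambda D}}{\mathbb E'e^{\lambda D}}.$$

All the variables remain independent under $\mathbb Q$. Relative to the true model:

- $X_1,\dots,X_a$, the controls and the randomization have their original laws;
- $X_{a+1},\dots,X_n$ are tilted by $-\lambda/a$;
- $Z_1,\dots,Z_n$ are tilted by $\lambda/n$.

In particular, $\mathbb Q(\mathcal A(a,n))=\mathbb P(\mathcal A(a,n))$.

The coefficients of the $X_i$ in $D$ sum to zero, so $\mathbb E'D=0$. Expand the log-moment generating function of each summand to second order. Lemmas D.1 and 3.3 give

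$$\log\mathbb E'e^{\lambda D}=(1+o(1))\lambda^2s^2/2=(\theta_2^2+o(1))L.\tag{13}$$

**Ruin is typical under $\mathbb Q$.** By Lemma D.1,

$$\mathbb E_{\mathbb Q}\Sigma_n=-(1+o(1))\lambda\Big(\sigma_1^2\frac{n-a}a+\sigma_0^2\Big)=-(\theta_2+o(1))\,nzs.$$

Each summand has mean $O(\lambda/a)=O(zs)$. Hence $\mathbb E_{\mathbb Q}\Sigma_k=-(\theta_2+o(1))nzs$ for all $k\in[n/\kappa,n]$.

Apply Lemma B.1 with $\ell=L'$, for both signs, to the three centered lists $(X_i)_{i\le a}$, $(X_i)_{i\le n}$ and $(Z_i)_{i\le n}$. This gives an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1-6e^{-L'}$ on which

$$\Big|\sum_{i\le a}X_i\Big|=O(\sqrt{aL'}),\qquad\max_{k\le n}|\Sigma_k-\mathbb E_{\mathbb Q}\Sigma_k|=O(\sqrt{nL'}).$$

By (9) and (10), these bounds are $o(azs)$ and $o(nzs)$. Two things follow on $\mathcal E$. First, since $\tau\ge0$ and the pair is forbidden, every $k\in[n/\kappa,n]$ satisfies

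$$b+k\tau+\Sigma_k\le(\theta_1-\theta_2+o(1))\,nzs<0.$$

So $\mathcal A(a,n)\cap\mathcal E$ implies $R_T\le B$. Second, $D=(\theta_2+o(1))zs$, and (13) gives $\log(d\mathbb Q/d\mathbb P')=(\theta_2^2+o(1))L$. Therefore

$$\mathbb Q(\mathcal A(a,n)\cap\mathcal E)\le e^{(\theta_2^2+o(1))L}\,\mathbb P'(T<\infty,\ R_T\le B).$$

Applying (1) under $\mathbb P'$ proves (12).

**Induction.** There are $O((L\log N)^2)$ pairs. By (10) and (12), with probability tending to one, $M_1\le n_1$ and $\mathcal A(a,n)$ fails for every forbidden pair. Work on this event.

Let $t\ge2$, and suppose $M_{t-1}\le x:=n_{t-1}\le h$. If $y:=M_t\le x$, then $M_t\le n_t$. Otherwise $x<y\le x+h$. Let $a$ and $n$ be the smallest points of $\mathcal G$ that are at least $x$ and $y$, respectively. Then $a\le\kappa x$ and $n\le\kappa y$. Thus $\mathcal A(a,n)$ occurs, and the pair is not forbidden. By (9), $s(a,n)=(1+o(1))s(x,y)$. Hence

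$$\frac by+\tau\ge\frac bn+\tau\ge\theta_1zs(a,n)\ge\theta zs(x,y).$$

So $y$ satisfies (6), and $M_t=y\le n_t$. ∎

## E Reduction to the quadratic map

*Proof of Corollary 3.5.* Here $s(a,n)=\sigma/\sqrt a$. Put $\omega(n)=b/(\theta z\sigma\sqrt n)$ and $c'=c/\theta^2$. Then $\omega(n_1)=W$, and condition (6) for a step $a\to n$ becomes

$$\omega(a)\le\omega(n)^2+c'.\tag{14}$$

For $c\ge0$, the iterate $f_c^k(0)$ is nondecreasing in both $k$ and $c$. It stays in $[0,1/2]$ if $c\le1/4$. It tends to infinity if $c>1/4$, because $f_c(x)-x\ge c-1/4$. Since $W\to\infty$, $\mathrm{Esc}(c)$ is finite exactly when $c>1/4$.

**Lower bound.** Take $\theta^{-2}=1+\eta/2$. Put $c''=c'+\omega(h)^2=c'+o(1)$ and $u_k=f_{c''}^k(0)$. Let $t$ be the first index with $n_t\ge h$. Theorem 3.2(ii) gives $T_{\max}\ge t$, also when $t=\infty$.

If $t<\infty$, then (14) gives $\omega(n_{t-1})\le u_1$. Each earlier step either leaves the schedule unchanged or satisfies (14). Backward induction therefore gives $\omega(n_{t-k})\le u_k$ for $1\le k<t$. Thus $W\le u_{t-1}$, that is, $t\ge1+\mathrm{Esc}(c'')$.

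If $c\ge1/8$, then $c''\le(1+\eta)c$. If $c<1/8$, then $c''\le1/4$. In both cases, $\mathrm{Esc}(c'')\ge\mathrm{Esc}((1+\eta)c)$.

**Upper bound.** Take $\theta^{-2}=1-\eta$, $u_i=f_{c'}^i(0)$ and $k=\mathrm{Esc}(c')$. We may assume $k<\infty$, so that $c'>1/4$. Put $\nu=(\theta z\sigma/\tau)^2$. Then $\omega(\nu)=c'=u_1$ and $\nu=O(b^2/L)=o(N)$.

We claim that $\omega(n_i)\le u_{k+1-i}$ for $1\le i\le k$. For $i=1$ this is $W\le u_k$. Suppose it holds for some $i<k$, and define $y\le\nu$ by $\omega(y)=u_{k-i}$. Either $n_i\ge y$, or the step $n_i\to y$ satisfies (14). In both cases $n_{i+1}\ge y$, which proves the claim. In particular, $n_k\ge\nu$.

Apply Theorem 3.2(i) at the first index with $n_t\ge\nu$. It shows that Algorithm 1 has treated at least $\nu/\kappa$ units by stage $k$, with $\kappa$ as in Appendix C. At the first stage where this happens, the cumulative size $a$ lies in $[\nu/\kappa,2h]$. Since $\tau=\theta z\sigma/\sqrt\nu$ and $\theta>1$, the step $a\to a+h$ satisfies (11). The next stage is therefore a max-power stage, and $T_{\max}\le k+1$.

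**Consequences.** Part (i) follows by taking $\eta$ small. For (ii), let $c>1/4$ and $u_k=f_c^k(0)$. For $k\ge1$ we have $u_k\ge c$, so

$$0\le\log u_{k+1}-2\log u_k=\log(1+c/u_k^2)\le\log5<2.$$

Summing gives $0\le2^kG(c)-\log u_k\le2$. Thus $G$ is a uniform limit of continuous functions on $(1/4,\infty)$, and it is positive because $u_k\to\infty$. For large $W$,

$$\log_2\frac{\log W}{G(c)}\le\mathrm{Esc}(c)\le\Big\lceil\log_2\frac{2+\log W}{G(c)}\Big\rceil.$$

Part (ii) follows from the continuity of $G$ and the two bounds on $T_{\max}$, applied with a sufficiently small constant in place of $\eta$. ∎

## F Reusing a fixed tolerance

Write $A=\log b$.

*Proof of Theorem 3.3(i).* Define levels by $a_0=\lfloor b/(2H)\rfloor$ and

$$a_{j+1}=\min\big(\lfloor b\sqrt{a_j}/A\rfloor,\ n_*\big).$$

They increase until they reach $a_J=n_*$. Put $y_j=\log(b^2/(4A^2a_j))$. For large $b$ we have $1\le y_j\le\log b$, and $y_{j+1}\le y_j/2$ when $j+1<J$. Hence $J\le1+\log_2\log b$.

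Delete each level $j<J$ independently with probability $\delta-1/A$. Let $M_t$ visit the remaining levels in order, one per stage. After visiting $a_j$, stop treating if $j=J$ or if $\hat\tau_t<-A/(4\sqrt{a_j})$.

Condition on the deletions, and compute the estimates as if the experiment never stopped. Under any model in $\mathcal S(H,K)$, the estimate at level $a_j$ is then unbiased, with variance at most $18K^2/a_j$. So its error is at least $A/(4\sqrt{a_j})$ in absolute value with probability $O(A^{-2})$.

**Safety.** Let $\tau\ge-H$ be arbitrary, and let $j$ be the largest index with $\tau a_j\ge-b/2$. Index $0$ qualifies. By Kolmogorov's inequality, $\max_{k\le n_*}|\Sigma_k|<b/2$ except with probability $O(A^{-4})$. On this event, ruin requires going beyond level $j$. In that case $j<J$ and

$$\tau<-\frac b{2a_{j+1}}\le-\frac A{2\sqrt{a_j}}.$$

So either level $j$ was deleted, or its estimate was wrong by at least $A/(4\sqrt{a_j})$. The probability of ruin is at most $\delta-1/A+O(A^{-2})\le\delta$, uniformly over $\mathcal S(H,K)$.

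**Speed.** If $\tau=0$, the experiment stops early with probability $O(J/A^2)\to0$. By the law of large numbers, with probability tending to one at most $(1-\delta+o(1))\log_2\log b$ levels remain after deletion. ∎

*Proof of Theorem 3.3(ii).* Now let $a_0=\lceil b\rceil$ and $a_{j+1}=\lceil Ab\sqrt{a_j}\rceil$. Let $J+1$ be the first index with $a_{J+1}\ge n_*$. The numbers $y_j=\log(4A^2b^2/a_j)$ satisfy $y_0\ge\log b$, $y_{j+1}\ge y_j/2$ and $y_{J+1}=O(\log A)$. Hence $J\ge(1-o(1))\log_2\log b$.

For $j<J$, let $\mathcal A_j$ be the event that $M_{t-1}\le a_j$ and $M_t>a_{j+1}$ for some $t$. Use the lists of Appendix D, and let $\mathbb P'$ tilt every $X_i$ by

$$u=-\frac{3b}{\sigma_1^2a_{j+1}},\qquad |u|=O\Big(\frac1{A\sqrt{a_j}}\Big).$$

By Lemma D.1, this model belongs to $\mathcal S(H,K)$ and has effect at most $-2b/a_{j+1}$.

For partial sums $S_k$ of i.i.d. centered variables with variance $v$, the Hájek–Rényi inequality states that $\mathbb P(\sup_{k\ge n}|S_k|/k\ge x)\le2v/(nx^2)$. Take $n=a_{j+1}$ and $x=b/a_{j+1}$. Except with $\mathbb P'$-probability $O(a_{j+1}/b^2)=o(1)$, every cumulative size above $a_{j+1}$ then gives ruin. By (1), $\mathbb P'(\mathcal A_j)\le\delta+o(1)$.

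The event $\mathcal A_j$ depends on the treated list only through $X_1,\dots,X_{a_j}$. The Kullback–Leibler divergence between their laws under $\mathbb P$ and $\mathbb P'$ is $a_j\Lambda(u)=O(A^{-2})$. Pinsker's inequality gives $\mathbb P(\mathcal A_j)\le\delta+o(1)$, uniformly in $j$.

Let $V\le J$ count the indices $j<J$ for which $\mathcal A_j$ fails. If $T_*<\infty$, then for each of these indices some stage $t\le T_*$ has $M_t\in(a_j,a_{j+1}]$. The intervals are disjoint, so $V\le T_*$. Therefore

$$(1-\delta-o(1))J\le\mathbb EV\le t_b+J\,\mathbb P(T_*>t_b),$$

which proves the claim. ∎
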